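# On the limits of robustness after inexact matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression after matching is known to give valid p-values when the linear outcome model is wrong by $O(n^{-1/2})$. This paper determines how much larger the error can be. We test for a constant treatment effect with $d$ covariates on a cube. We assume overlap, bounded noise moments, and treated and control densities of Hölder smoothness $s$, but no smoothness of the outcome model. If $s\le d/4$, a test with root-$n$ power in the linear model can tolerate all errors of size $o(n^{s/d-1/2})$, and no more. If $s>d/4$, this restriction disappears: matching with replacement, tapered at the boundary, followed by regression and screened by a specification test, is uniformly valid over all errors of any fixed size. The attainable radius thus jumps from $n^{-1/4}$ to a constant. For densities with Lipschitz gradients, full robustness is compatible with root-$n$ power for seven covariates but not for eight.

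## 1 Introduction

### 1.1 Motivation

An analyst observes covariates $X_i\in\mathbb R^d$, a binary treatment $Z_i$ and an outcome $Y_i$ for $n$ independent units, and wants to know whether the treatment has an effect. Guo and Rothenhäusler [5], building on [6], recommend matching the units, fitting a linear regression to the matched sample, examining the fit, and reporting a p-value based on robust standard errors.

They prove that this p-value stays asymptotically valid when the linear model omits a fixed bounded function multiplied by $O(n^{-1/2})$. The reason for that scale is that specification tests cannot reliably see such errors. However, specification tests also miss far larger errors, provided these oscillate quickly. This leaves two possibilities.

(A) Every bounded misspecification is either visible to a suitable specification test or made harmless by matching. The recommended analysis would then be valid with no assumption on the form of the outcome model.

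(B) Some misspecifications are both invisible and harmful. There would then be a largest radius of robustness, which no diagnostic could extend.

We show that both occur. Which one applies depends on the smoothness of the *design*, meaning the joint law of $(X,Z)$.

### 1.2 Outline and overview of results

Section 2 establishes (B) for designs of smoothness $s\le d/4$. We construct a nonlinearity of size $n^{s/d-1/2}$ under which the data look as if they came from an exactly linear model with a treatment effect. The resulting lower bound applies to every test, whether or not it uses matching.

Section 3 shows that this bound is sharp, and that matching with replacement attains it when $s\le2$. It then establishes (A) for $s>d/4$, in every dimension. Together these results give the following table.

| Smoothness of the design | Misspecification that a test with root-$n$ power can tolerate |
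|---|---|
| $0<s<d/4$ | $o(n^{s/d-1/2})$ |
| $s=d/4$ | $o(n^{-1/4})$ |
| $s>d/4$ | any constant size |

When $s<d/4$, robustness to errors of constant size is still possible, but it raises the smallest detectable effect to order $n^{-2s/d}$.

Existing root-$n$ theory for matching mostly draws on smoothness of the outcome model. With two derivatives, nearest-neighbor matching has bias of order $n^{-2/d}$ [1, 16]. Jin [9] shows that unadjusted inference after optimal quadratic-cost pair matching is valid for such outcomes when $d\le3$, and that the bias can be non-negligible for $d\ge4$ even when everything is infinitely smooth. Local polynomial corrections reach higher dimensions if the outcome model has more than $d/2$ derivatives [7]. Those procedures always report an answer. Ours may decline to, and in exchange its guarantee covers arbitrary bounded measurable departures from linearity.

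### 1.3 Setting

Units are drawn independently from $P$, and $X$ takes values in $\mathcal X=[0,1]^d$. Let $f_z(x)$ be the joint density of $(X,Z)$ at $(x,z)$, and let $e=f_1/(f_0+f_1)$ be the propensity score. Write
$$Y(0)=\gamma+\beta^\top X+g(X)+\varepsilon,\qquad \mathrm E(\varepsilon\mid X)=0 .$$
The Hölder norm $\|h\|_s$ is the sum of the sup norms of the derivatives of $h$ up to order $l=\lceil s\rceil-1$ and the $(s-l)$-Hölder constants of those of order $l$.

Fix a nonzero $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$, which we call the *taper*. Fix also a constant $\kappa\ge\max\{10^4,4/\int\chi\}$. This lower limit only ensures that our examples belong to the following class.

**Assumption 1.** The class $\mathcal P(s,L,r)$ consists of the distributions with these properties.

(a) *Unconfoundedness and constant effect.* $Y(0)$ is independent of $Z$ given $X$, and $Y(1)=Y(0)+\tau$.

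(b) *Overlap.* $f_0\ge1/\kappa$ and $f_0+f_1\le\kappa$ on $\mathcal X$, and $\int\chi f_1\ge1/\kappa$.

(c) *Smooth design.* $\|f_0\|_s\le L$ and $\|f_1\|_s\le L$.

(d) *Noise.* $\mathrm{Var}(\varepsilon\mid X)\ge1/\kappa$ and $\mathrm E(\varepsilon^4\mid X)\le\kappa$.

(e) *Misspecification.* $g$ is measurable and $\|g\|_\infty\le r$.

We test Fisher's null hypothesis $\tau=0$ at a fixed level $\alpha\in(0,1)$. The next definition is relative to a given $s$.

**Definition 1.** A test is *robust at radius* $r_n$ if, for every $L$,
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(s,L,r_n),\ \tau=0}P(\text{reject})\le\alpha .$$
It has *root-$n$ power* if there are $t>0$ and $\pi>\alpha$ such that, for every $L$,
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P(s,L,0),\ \tau=t/\sqrt n}P(\text{reject})\ge\pi .$$

Power is required only when the linear model is correct. In contrast to [5, Definition 2], the direction of $g$ may change with $n$.

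## 2 Misspecification that no test can handle

### 2.1 A nonlinearity can imitate a treatment effect

**Example 1** (A shared oscillation). Fix a $C^\infty$ function $\vartheta$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\vartheta(x-j)^2=1$. For $k\ge1$ and independent uniform signs $\lambda=(\lambda_j)$, put $\psi_\lambda(x)=\sum_j\lambda_j\vartheta(k^{1/d}x-j)$. Then
$$|\psi_\lambda|\le2^{d/2},\qquad \mathrm E_\lambda\psi_\lambda(x)=0,\qquad \mathrm E_\lambda\psi_\lambda(x)^2=1,\qquad\|\psi_\lambda\|_s\le Ck^{s/d}.\tag{1}$$
Choose a baseline $e_0:\mathcal X\to[0,1]$ and amplitudes $\delta,b>0$, and set $\tau_*=\delta b$. Let $X$ be uniform, let $\varepsilon\sim N(0,1)$ be independent of $(X,Z)$, and let the propensity score be
$$e_\lambda=e_0+\delta e_0(1-e_0)\psi_\lambda .$$
Consider two outcome models on this design:
$$P_\lambda:\ Y=\tau_*e_0(X)+b\psi_\lambda(X)+\varepsilon,\qquad\qquad Q_\lambda:\ Y=\tau_*Z+\varepsilon .$$
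Under $P_\lambda$ the treatment has no effect. Under $Q_\lambda$ the linear model is correct and the effect is $\tau_*$.

**Proposition 1** (Indistinguishability). *There are constants $c_d,C_d>0$ such that, if $\delta\le c_d$, $b\le1$ and $k\ge C_dn$, then*
$$\mathrm{TV}\big(\mathrm E_\lambda P_\lambda^n,\ \mathrm E_\lambda Q_\lambda^n\big)^2\le C_d\left(n^2\tau_*^2/k+nb^4\right).$$

For an isolated unit, the posterior mean of $\psi_\lambda(X)$ is $\delta\{Z-e_0(X)\}$. Its expected outcome under the null is therefore exactly $\tau_*Z$. When $k/n$ is large, few units are close enough to one another to reveal the difference.

### 2.2 The radius of robustness is limited when $s\le d/4$

**Theorem 1** (Lower bound).

*(a) Let $0<s\le d/4$. If a test has root-$n$ power and is robust at radius $r_n$, then $r_n=o(n^{s/d-1/2})$.*

*(b) Let $0\le s<d/4$ and $\limsup r_nn^{1/2-s/d}=\infty$. Take $X$ uniform, $\varepsilon\sim N(0,1)$ and $\gamma=\beta=0$. For every test and every $t>0$, there is a single $s$-Hölder propensity score $e$ with values in $(1/4,1/2)$ for which*
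$$\liminf_{n\to\infty}\Big\{P_{e,\ \tau=t/\sqrt n,\ g=0}(\text{reject})-\sup_{\|g\|_\infty\le r_n}P_{e,\ \tau=0,\ g}(\text{reject})\Big\}\le0 .$$
*For $s=0$, "$s$-Hölder" means continuous.*

Part (b) shows that, below the threshold, the obstruction does not come from asking for uniformity over designs. In these examples controls outnumber treated units everywhere, so the shortage of controls studied in [5] plays no role.

**Remark 1** (Earlier lower bounds). Without any restriction on the distribution, conditional independence cannot be tested [15]. Perturbing the propensity score and the outcome model by the same random bumps is a device of Robins et al. [13]. Their bounds rule out root-$n$ estimation when the two smoothness indices sum to less than $d/2$, which suggests the threshold $s=d/2$ for arbitrary bounded $g$. Here one of the two hypotheses must be exactly linear, and this constraint halves the threshold.

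## 3 Reaching the limit with matching

### 3.1 Matching alone is optimal for rough designs

Match each treated unit $i$ to its nearest control $m(i)$, with replacement, in the Mahalanobis distance based on the sample covariance $\hat\Sigma$. Define weights
$$W_i=\chi(X_i)\ \text{ if }Z_i=1,\qquad W_j=\sum_{i:\,Z_i=1,\ m(i)=j}\chi(X_i)\ \text{ if }Z_j=0 .$$
Let $\hat\tau$ be the coefficient of $Z$ in the $W$-weighted regression of $Y$ on $(1,Z,X)$, and let $\hat\sigma$ be its heteroskedasticity-consistent standard error [17]. The *matched test* rejects when $|\hat\tau|>z_{1-\alpha/2}\hat\sigma$.

If the treated covariates lie where $\chi=1$, this is exactly the test of [5, Theorem 2]. Otherwise the taper downweights treated units near the boundary, which does not change the constant effect being estimated.

**Proposition 2** (The lower bound is sharp). *Let $0<s\le d/4$ and $r_n=o(n^{s/d-1/2})$. Some test has root-$n$ power and is robust at radius $r_n$. If $s\le2$, the matched test is one.*

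The condition $s\le 2$ is automatic here when $d\le8$. Just above the threshold, however, matching alone is not robust at a constant radius.

**Example 2** (Matching without a diagnostic). Let $0<s<d/2$ and $r>0$. For some $L$, there are null distributions $P_n\in\mathcal P(s,L,r)$ under which the matched test rejects with probability tending to one.

### 3.2 A multiscale specification test

Our diagnostic uses only the controls, so it is unaffected by the treatment effect. Let $R_i$ be the residuals from the ordinary regression of $Y$ on $(1,X)$ among all controls, and let $\hat v$ be their mean square.

For $j=0,\dots,J$, where $J=\lceil(2/d)\log_2n\rceil$, divide $\mathcal X$ into $k_j=2^{jd}$ dyadic cubes. Let $p_j(x)$ be the vector of monomials of degree at most $\lfloor d/4\rfloor$ in the fractional part of $2^jx$. Put
$$K_j(x,x')=k_j\,p_j(x)^\top p_j(x')\,\mathbf 1\{x,x'\text{ lie in the same level-}j\text{ cube}\},$$
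$$U_j=\frac1{n(n-1)}\sum_{i\ne i':\ Z_i=Z_{i'}=0}R_iR_{i'}K_j(X_i,X_{i'}).$$
Choose any $a_n\to\infty$ with $a_n\le\log n$. The linear model *passes* if
$$U_j\le\hat v\,u_j\ \text{ for all }j\le J,\qquad\text{where } u_j=a_n(J+1-j)\sqrt{k_j}/n .\tag{2}$$
The *screened test* rejects $\tau=0$ when the model passes and the matched test rejects. It uses no knowledge of $s$, $L$, $r$ or $\kappa$.

Multiscale quadratic lack-of-fit tests are classical [3, 8]. Note that (2) continues to about $n^2$ cubes, far below the scale of a typical matched pair.

### 3.3 Every bounded misspecification is visible or harmless when $s>d/4$

**Theorem 2** (Global robustness). *Let $s>d/4$ and $L,r,A<\infty$. Then*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(s,L,r)}P\big(\text{the model passes and }|\hat\tau-\tau|>z_{1-\alpha/2}\hat\sigma\big)\le\alpha,\tag{3}$$
$$\lim_{n\to\infty}\ \inf_{P\in\mathcal P(s,L,An^{-1/2})}P(\text{the model passes})=1.\tag{4}$$
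*The screened test is robust at every constant radius and has root-$n$ power.*

By (4), screening costs nothing asymptotically under the local misspecification considered in [5].

The proof combines three facts. First, a nonlinearity that can pass (2) has inner product $O(n^{-1/2}\log n)$ with every function in a Hölder ball of order greater than $d/4$. Second, the bias of matching is the inner product of $g$ with the error in the *expected* matching weight. The realized weights are very rough, but their expectation is as smooth as the design, and its error vanishes at a polynomial rate in every Hölder norm of lower order. Third, a nonlinearity that can pass may still be large, but only at scales much finer than the matching. There it acts as extra noise, which the robust standard error accounts for.

Theorems 1 and 2 and Proposition 2 give the following characterization.

**Corollary 1.** *Let $d\ge1$, $s>0$, and let $r_n$ be bounded. There is a test that has root-$n$ power and is robust at radius $r_n$ if and only if $s>d/4$ or $r_n=o(n^{s/d-1/2})$.*

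**Remark 2** (Scope). Display (3) bounds the probability of reporting an interval that misses $\tau$. It does not assert coverage conditional on passing. If the model visibly fails, the procedure makes no claim and so has no power. We do not prove Theorem 2 for matching without replacement or for heterogeneous effects.

**Remark 3** (Adaptation and certification). The link between testing a submodel and reporting a short interval on it is familiar from adaptive confidence sets [4, 14]. When coverage is required conditionally on the covariates and treatments, Armstrong and Kolesár [2] show that there is little room for such adaptation. Theorem 2 averages over the design, which is how its smoothness can help. The tests of [11] can show that an interval is too biased, but are not meant to certify that it is valid.

### 3.4 The cost of global robustness below the threshold

**Theorem 3** (Smallest detectable effect). *Let $0<s<d/4$ and $r>0$.*

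*(a) Let $X$ be uniform, $e\equiv1/3$, and $Y=\tau_nZ+\varepsilon$ with standard logistic noise, where $0<\tau_n=o(n^{-2s/d})$. Every test that is robust at radius $r$ has limiting power at most $\alpha$ against this sequence.*

*(b) Reject when the model passes and $|\hat\tau|>a_nn^{-2s/d}$. This test is robust at radius $r$. For each $L$, its power tends to one uniformly over $P\in\mathcal P(s,L,0)$ with $|\tau|\ge2a_nn^{-2s/d}$.*

Since $a_n$ may diverge arbitrarily slowly, the two parts identify the rate $n^{-2s/d}$.

## References

[1] A. Abadie and G. Imbens. Large sample properties of matching estimators for average treatment effects. *Econometrica*, 2006.

[2] T. Armstrong and M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 2021.

[3] Y. Baraud, S. Huet and B. Laurent. Adaptive tests of linear hypotheses by model selection. *Annals of Statistics*, 2003.

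[4] A. Bull and R. Nickl. Adaptive confidence sets in $L^2$. *Probability Theory and Related Fields*, 2013.

[5] K. Guo and D. Rothenhäusler. On the statistical role of inexact matching in observational studies. *Biometrika*, 2023. arXiv:2204.13193.

[6] D. Ho, K. Imai, G. King and E. Stuart. Matching as nonparametric preprocessing for reducing model dependence in parametric causal inference. *Political Analysis*, 2007.

[7] H. Holzmann and A. Meister. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494, 2024.

[8] J. Horowitz and V. Spokoiny. An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica*, 2001.

[9] Y. Jin. When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873, 2026.

[10] Z. Lin, P. Ding and F. Han. Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica*, 2023.

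[11] L. Liu, R. Mukherjee and J. Robins. On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. *Statistical Science*, 2020.

[12] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[13] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

[14] J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 2006.

[15] R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.

[16] S. Viel, L. Truquet and I. Yamane. Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633, 2025.

[17] H. White. A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica*, 1980.

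## A Proofs of main results

### A.1 Notation

- *Constants.* Uniform statements are proved along an arbitrary sequence $P_n\in\mathcal P(s,L,r)$, whose index we suppress. Positive constants $c,C$ may change from line to line and may depend on $d,s,L,r,\kappa,\chi$, but not on $n$ or $P_n$. The symbols $\tilde O$ and $\tilde O_P$ hide a fixed power of $\log n$.

- *Centering.* In the upper bounds we subtract from $g$ its $L^2(f_0)$ projection on affine functions and adjust $(\gamma,\beta)$ accordingly. This multiplies $\|g\|_\infty$ by at most a constant. We write $V_i=g(X_i)+\varepsilon_i$, $D_i=2Z_i-1$, $f_\chi=\chi f_1$ and $w=f_\chi/f_0$.

- *Metrics.* Let $\Sigma=\mathrm{Var}(X)$ and $|v|_S=(v^\top S^{-1}v)^{1/2}$. The eigenvalues of $\Sigma$ are bounded above and below in terms of $d$ and $\kappa$. Fix a compact set $\mathcal S$ of positive definite matrices containing a uniform neighborhood of all possible $\Sigma$. Let $W_i(S)$ be the weights obtained from $|\cdot|_S$, so that $W_i=W_i(\hat\Sigma)$.

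- *Sizes of $g$.* With $Q$ ranging over the level-$j$ cubes and $h_S$ as in Lemma 1 below, put
$$\theta_j=k_j\sum_Q\Big|\int_Qp_jgf_0\Big|^2,\qquad M_n=\sup_{\|h\|_s\le1}\Big|\int hgf_0\Big|,\qquad B_n=\sup_{S\in\mathcal S}\Big|\int h_Sgf_0\Big|.$$

- *Fine cubes.* Let $j_*=\lceil\frac3{2d}\log_2n\rceil$. Let $Q_i$ be the level-$j_*$ cube containing $X_i$, and put $\bar g_i=\mathrm E\{g(X_i)\mid Q_i,Z_i\}$.

### A.2 Proof of Proposition 1

Constants in this proof depend only on $d$. Both mixtures give $(X_i,Z_i)_{i\le n}$ the same law, so we condition on these variables.

Join $i$ and $i'$ if $\|X_i-X_{i'}\|_\infty<2k^{-1/d}$. Different components of this graph involve disjoint sets of signs. The posterior density of $\lambda$ relative to its prior is proportional to
$$\prod_i\big[1+\delta\{Z_i-e_0(X_i)\}\psi_\lambda(X_i)\big].\tag{5}$$
Hence outcomes in different components are conditionally independent under both mixtures.

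Take a component with $l$ units. Let $\Delta_\lambda\in\mathbb R^l$ be the difference of the two mean vectors on it. Its entries are $b\psi_\lambda(X_i)-\tau_*\{Z_i-e_0(X_i)\}$, each at most $Cb$ in absolute value. Let $\lambda,\lambda'$ be independent posterior draws. By the Gaussian likelihood ratio formula and $e^x\le1+x+x^2e^{|x|}$, the chi-squared divergence of the null from the alternative on this component is
$$\mathrm E\exp(\Delta_\lambda^\top\Delta_{\lambda'})-1\le|\mathrm E\Delta_\lambda|^2+C^lb^4 .$$
If $l=1$, then $\mathrm E\Delta_\lambda=0$ by (1) and (5). In general, the posterior density of the component's signs lies between $\{(1-C\delta)/(1+C\delta)\}^{l}$ and its reciprocal. It therefore differs from one by at most $C^l\delta$, and $|\mathrm E\Delta_\lambda|^2\le C^l\tau_*^2$.

Counting spanning trees, the expected number of connected sets of $l\ge2$ units is at most
$$\binom nl l^{\,l-2}(4^d/k)^{l-1}\le n\,e^l(4^dn/k)^{l-1}.\tag{6}$$
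Kullback–Leibler divergence adds over components and is at most the chi-squared divergence. For $k\ge C_dn$, summing over $l$ bounds its expectation by $Cnb^4+C(n^2/k)(\tau_*^2+b^4)$. Pinsker's inequality completes the proof. ∎

### A.3 Proof of Theorem 1

(a) Let $t$ and $\pi$ be as in Definition 1, and suppose $r_n\ge c_0n^{s/d-1/2}$ along a subsequence. In Example 1 take
$$e_0=1/3,\qquad k=Mn,\qquad b=\eta n^{s/d-1/2},\qquad\delta=(t/\eta)n^{-s/d},$$
so that $\tau_*=t/\sqrt n$. Since $s\le d/4$, Proposition 1 gives $\mathrm{TV}^2\le C_d(t^2/M+\eta^4)$ for large $n$. Fix $M$ large and $\eta<2^{-d/2}c_0$ small enough that $\mathrm{TV}\le(\pi-\alpha)/2$.

By (1), $\|e_\lambda\|_s$ is bounded uniformly in $n$ and $\lambda$, and $e_\lambda\to1/3$ uniformly. The nonlinearity under $P_\lambda$ is at most $2^{d/2}b\le r_n$. So for some $L$, eventually along the subsequence, $P_\lambda\in\mathcal P(s,L,r_n)$ and $Q_\lambda\in\mathcal P(s,L,0)$ for all $\lambda$. Averaging the rejection probabilities over $\lambda$ gives $\pi\le\alpha+(\pi-\alpha)/2$, a contradiction.

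(b) Let $\mathcal U$ be the set of $s$-Hölder functions with values in $(1/4,1/2)$, using the sup norm when $s=0$. It is an open subset of a Banach space. Write $\Pi_n(e)$ for the expression in braces. For fixed $n$, $\Pi_n$ is continuous, so the sets
$$F_{N,\eta}=\{e\in\mathcal U:\ \Pi_n(e)\ge\eta\text{ for all }n\ge N\}$$
are closed in $\mathcal U$. By Baire's theorem, it suffices to show that each has empty interior when $\eta>0$.

Fix $e_0\in\mathcal U$. Along a subsequence, choose $b$ with $bn^{1/2-s/d}\to\infty$, $b=o(r_n)$ and $b=o(n^{-1/4})$. Take $\delta=t/(b\sqrt n)$ and $k=Mn$. Then $\sup_\lambda\|e_\lambda-e_0\|_s\to0$, and the nonlinearity is eventually at most $r_n$. For large $M$ and $n$, Proposition 1 gives $\mathrm E_\lambda\Pi_n(e_\lambda)\le\mathrm{TV}<\eta$. Hence $e_0$ is a limit of points outside $F_{N,\eta}$. ∎

### A.4 Proof of Proposition 2

Suppose first that $s\le2$. We have $\mathrm E|\bar g_1|\le Cr_n=O(n^{-1/4})$. Lemma 1 gives $B_n+M_nn^{-s/d}\le Cr_nn^{-s/d}=o(n^{-1/2})$. By Lemma 5(b), $(\hat\tau-\tau)/\hat\sigma\rightsquigarrow N(0,1)$, which proves robustness.

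If $g=0$ and $\tau=t/\sqrt n$, then for any $s>0$, Lemma 5(b,c) gives
$$\liminf_n P(|\hat\tau|>z_{1-\alpha/2}\hat\sigma)\ge\Phi(\sqrt t-z_{1-\alpha/2})-C_*/t .\tag{7}$$
The right side does not depend on $L$ and exceeds $\alpha$ for large $t$.

For general $s$, take a bounded, symmetric, compactly supported kernel $\Lambda$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put $\Lambda_n(v)=n\Lambda(n^{1/d}v)$ and, for any variable $A$,
$$T(A)=\frac1{n(n-1)}\sum_{i\ne j}Z_i(1-Z_j)\chi(X_i)\Lambda_n(X_i-X_j)(A_i-A_j).$$
Extend the residuals of the control regression to all units, so that $R_i=\tau Z_i+V_i-\hat\eta^\top(1,X_i)$. By centering, $\hat\eta=O_P(n^{-1/2})$. Since $T(1)=0$ and $T(X)=O_P(n^{-1/d})$,
$$T(R)=\tau T(Z)+T(V)+o_P(n^{-1/2}).$$
Taylor expansion gives
$$\mathrm ET(V)=\int g\{f_\chi(\Lambda_n*f_0)-f_0(\Lambda_n*f_\chi)\}=O(r_nn^{-s/d})=o(n^{-1/2}).$$
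The variance formula for U-statistics, with $\int|\Lambda_n|=O(1)$ and $\int\Lambda_n^2=O(n)$, gives $\mathrm{Var}\,T(V)\le C'/n$ for large $n$. Here $C'$ depends only on $d,\kappa,\Lambda$. Likewise $T(Z)=\int f_\chi f_0+o_P(1)$, and $\int f_\chi f_0\ge\kappa^{-2}$. By Chebyshev's inequality, rejecting when $|T(R)|>\{C'/(\alpha n)\}^{1/2}$ is robust at radius $r_n$ and has root-$n$ power. ∎

### A.5 Proof of Example 2

Choose $\zeta>0$ with $(1+\zeta)s/d<1/2$. In Example 1 take $e_0=1/3$, $k=n^{1+\zeta}$, $\delta=k^{-s/d}$ and $b=2^{-d/2}\min(r,1)$. For large $n$, all $P_\lambda$ lie in one class $\mathcal P(s,L,r)$, and $\tau_*\ge n^{-1/2+c}$. We work under the mixture $\mathrm E_\lambda P_\lambda^n$.

By (6), all components have bounded size with probability tending to one, and only $O_P(n^{1-\zeta})$ units are not isolated. By Section A.2, given $(X_i,Z_i)_{i\le n}$, the variables $Y_i-\tau_*Z_i$ are independent across components and have bounded variances. Their means are zero at isolated units and $O(\tau_*)$ elsewhere. Lemmas 4(a) and 5(a) now give
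$$\hat\tau-\tau_*=\sum_i\ell_i(Y_i-\tau_*Z_i)=\tilde O_P(n^{-\zeta}\tau_*+n^{-1/2}),$$
$$\hat\sigma^2\le\tilde O_P(n^{-2})\sum_iW_i\hat\varepsilon_i^2\le\tilde O_P(n^{-2})\sum_iW_iY_i^2=\tilde O_P(n^{-1}).$$
Thus $\hat\tau/\hat\sigma\to\infty$ in probability. For each $n$, some $\lambda$ has at least the average rejection probability. ∎

### A.6 Proof of Theorem 2

Let $C_0$ be as in Lemma 2. By passing to subsequences, we may assume that the condition
$$\theta_j\le C_0u_j\quad\text{for all }j\le J\tag{8}$$
either fails for every $n$ or holds for every $n$. If it fails, the probability of passing tends to zero by Lemma 2(a).

Suppose it holds. Choose $s'$ with $d/4<s'<\min(s,\lfloor d/4\rfloor+1)$. Lemma 1 and the Hölder interpolation inequality
$$\|h\|_{s'}\le C\|h\|_\infty^{1-s'/s}\|h\|_s^{s'/s}$$
give $\sup_S\|h_S\|_{s'}=O(n^{-c})$. By Lemma 3,
$$B_n=O(n^{-1/2-c}\log n),\qquad M_n=O(n^{-1/2}\log n),\qquad\mathrm E|\bar g_1|=O(n^{-c}).$$
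Lemma 5(b) yields $(\hat\tau-\tau)/\hat\sigma\rightsquigarrow N(0,1)$. This proves (3), and hence robustness. Display (4) is Lemma 2(b). Root-$n$ power follows from (4) and (7). ∎

### A.7 Proof of Theorem 3

(a) Use the design of Example 1 with $e_0=1/3$, $k=Mn^2$ and $\delta=k^{-s/d}$, so that $\|e_\lambda\|_s\le C$. Let $q_z$ be the logistic density centered at $\tau_nz$. Then $|q_1-q_0|\le2\tau_nq_0$ for large $n$.

Define a null distribution by letting $Y$ be independent of $Z$ given $X$, with conditional density
$$q_\lambda(y\mid x)=q_0(y)+\{e_0+\psi_\lambda(x)/\delta\}\{q_1(y)-q_0(y)\}.$$
Since $\tau_n/\delta\to0$, this is a density equal to $q_0\{1+o(1)\}$ uniformly, and its mean is uniformly $o(1)$. These distributions therefore eventually lie in one class $\mathcal P(s,L,r)$. By (1),
$$\mathrm E_\lambda\big[\{1+\delta(z-e_0)\psi_\lambda(x)\}\,q_\lambda(y\mid x)\big]=q_0(y)+z\{q_1(y)-q_0(y)\}=q_z(y).$$
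So whenever no two units are joined in the graph of Section A.2, the null mixture and the stated alternative have the same conditional law given $X_1,\dots,X_n$. Their total variation distance is at most $4^dn^2/k=4^d/M$, and $M$ is arbitrary.

(b) If (8) fails, the probability of passing tends to zero. If it holds, Lemma 3 with $s'=s$ and Lemma 1 give $B_n+M_n=O(\sqrt{a_n}\,n^{-2s/d})$. Lemma 5(b) then gives $\hat\tau-\tau=o_P(a_nn^{-2s/d})$. Hence the size tends to zero. When $g=0$, condition (8) holds and the model passes with probability tending to one, which gives the claim about power. ∎

## B Supporting results

Throughout, $P\in\mathcal P(s,L,r)$ with $s>0$ arbitrary.

### B.1 The expected matching weight

Match counts approximate a density ratio [10], and the cancellation of odd terms used below goes back to [1]. We also need control of the error in Hölder norm.

**Lemma 1.** *Uniformly over $S\in\mathcal S$ and $x\in\mathcal X$,*
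$$\mathrm E\{W_1(S)\mid X_1=x,Z_1=0\}=w(x)-h_S(x)+O(e^{-cn}),$$
*where $\|h_S\|_s\le C$ and $\|h_S\|_\infty\le Cn^{-(s\wedge2)/d}$.*

*Proof.* Extend $f_\chi$ by zero. Take a smooth cutoff $\chi_1$ supported in $(0,1)^d$ and equal to one near the support of $\chi$. Put $\tilde f_0=\chi_1f_0+1-\chi_1$. This function has values in $[1/\kappa,\kappa]$ and bounded $s$-norm on $\mathbb R^d$, and $f_\chi/\tilde f_0=w$.

Let $E_v=\{u:|u-v|_S<|v|_S\}$, let $\omega(v)$ be its volume, and let $F_v(x)$ be the average of $\tilde f_0$ over $x+E_v$. A treated unit at $x+v$ is matched to a control at $x$ when $x+E_v$ contains no other control. For a small constant $c_1$, the expected weight therefore equals
$$(n-1)\int_{|v|_S\le c_1}f_\chi(x+v)\{1-\omega(v)F_v(x)\}^{n-2}\,dv\tag{9}$$
up to $O(e^{-cn})$. Indeed, suppose $\chi(x+v)>0$. If $|v|_S\le c_1$, then $\chi_1=1$ on $x+E_v$. Otherwise $x+E_v$ has $f_0$-mass at least $c$. Define $h_S$ as $w$ minus (9).

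On $[1/\kappa,\kappa]$, the function $y\mapsto(1-\omega y)^{n-2}$ and its derivatives up to any fixed order are bounded by $Ce^{-cn\omega}$. Since $F_v$ is an average of translates of $\tilde f_0$, we have $\|F_v\|_s\le C$. By the chain and product rules, the integrand of (9), as a function of $x$, has $s$-norm at most $Ce^{-cn\omega(v)}$. The map $\omega$ carries Lebesgue measure to Lebesgue measure on $[0,\infty)$, so $n\int e^{-cn\omega(v)}dv\le C$. This proves $\|h_S\|_s\le C$.

The centroid of $E_v$ is $v$. Hence
$$f_\chi(x+v)=f_\chi(x)+\nabla f_\chi(x)^\top v+O(|v|^{s\wedge2}),\qquad F_v(x)=\tilde f_0(x)+\nabla\tilde f_0(x)^\top v+O(|v|^{s\wedge2}),$$
with the gradient terms omitted if $s\le1$. So the integrand of (9) is the sum of $f_\chi(x)\{1-\omega(v)\tilde f_0(x)\}^{n-2}$, an odd function of $v$, and a remainder $O(|v|^{s\wedge2}e^{-cn\omega(v)})$. These contribute $w(x)+O(e^{-cn})$, zero and $O(n^{-(s\wedge2)/d})$ to (9), respectively. ∎

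### B.2 The specification test

**Lemma 2.** *(a) There is a constant $C_0$ such that, if for each $n$ some $j\le J$ has $\theta_j>C_0u_j$, then the probability of passing tends to zero. (b) If $\|g\|_\infty=O(n^{-1/2})$, the probability of passing tends to one.*

*Proof.* Let $A,A'$ be functions of one unit with bounded second moments given $(X,Z)$. Define $U_j(A,A')$ by replacing $R_iR_{i'}$ with $A_iA'_{i'}$ in $U_j$. With $\bar A(x)=f_0(x)\mathrm E(A\mid X=x,Z=0)$, its mean is the positive semidefinite form
$$\langle A,A'\rangle_j=k_j\sum_Q\Big(\int_Qp_j\bar A\Big)^{\!\top}\Big(\int_Qp_j\bar A'\Big).$$
Directly from the definition of $K_j$,
$$\int\Big\{\int K_j(x,x')\bar A(x')dx'\Big\}^2dx\le C\langle A,A\rangle_j\le C\|\bar A\|_\infty^2,\qquad\iint K_j^2\le Ck_j .$$
The variance formula for U-statistics then gives
$$\mathrm{Var}\,U_j(A,A')\le C\{\langle A,A\rangle_j+\langle A',A'\rangle_j\}/n+Ck_j/n^2 .$$

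Among controls, $R_i=V_i-\hat\eta^\top(1,X_i)$, where $\hat\eta=O_P(n^{-1/2})$ because $g$ is centered. Also $\langle V,V\rangle_j=\theta_j$ and $1\le k_j\le2^dn^2$. For coordinates $A,A'$ of $(1,X)$, the Cauchy–Schwarz inequality gives
$$\mathrm EU_j(V,A)^2\le C(\theta_j+1/n+k_j/n^2),\qquad\mathrm EU_j(A,A')^2\le C.$$
Expanding $U_j$ bilinearly, we obtain for every $M$
$$\mathrm E\big[(U_j-\theta_j)^2\,\mathbf 1\{|\hat\eta|\le Mn^{-1/2}\}\big]\le C_M(\theta_j/n+k_j/n^2).\tag{10}$$
Finally, there are constants $0<v_-<v_+$ with $P(v_-\le\hat v\le v_+)\to1$. We restrict to this event and the event in (10), and let $M\to\infty$ at the end.

For (a), take $C_0=2v_+$. Passing requires $U_j\le\theta_j/2$. By (10), this has probability at most $4C_M\{1/(n\theta_j)+k_j/(n\theta_j)^2\}=O(1/a_n)$.

For (b), eventually $\theta_j\le C/n\le v_-u_j/2$ for all $j$. By (10), failure at level $j$ has probability $O(a_n^{-2}(J+1-j)^{-2})$. The sum over $j$ tends to zero. ∎

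**Lemma 3.** *Suppose (8) holds. Then $\mathrm E|\bar g_1|=O(n^{-c})$, and*
$$\Big|\int hgf_0\Big|\le C\|h\|_{s'}\times\begin{cases}n^{-1/2}\log n,&d/4<s'\le\lfloor d/4\rfloor+1,\\ \sqrt{a_n}\,n^{-2s'/d},&0<s'<d/4.\end{cases}$$

*Proof.* The Cauchy–Schwarz inequality gives $\sum_Q|\int_Qp_jgf_0|\le\sqrt{\theta_j}$ at each level $j$.

Let $\|h\|_{s'}\le1$. On each level-$j$ cube, let $h_j$ be the Taylor polynomial of $h$ of degree $\lceil s'\rceil-1$ about the center, and set $h_{-1}=0$. Then $\|h-h_j\|_\infty\le C2^{-js'}$. By equivalence of norms on polynomials, $h_j-h_{j-1}=c_Q^\top p_j$ on each level-$j$ cube $Q$, with $|c_Q|\le C2^{-js'}$. Telescoping and using (8),
$$\Big|\int hgf_0\Big|\le C\sum_{j=0}^J2^{-js'}\sqrt{\theta_j}+C2^{-Js'}\le C\sqrt{\frac{a_n}n}\sum_{j=0}^J2^{j(d/4-s')}\sqrt{J+1-j}+Cn^{-2s'/d}.$$
The last sum is $O(\sqrt J)$ if $s'>d/4$ and $O(2^{J(d/4-s')})$ if $s'<d/4$. This gives both bounds.

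The ratio $f_1/f_0$ is bounded and Hölder of order $s\wedge1$, and $p_j$ includes the constant monomial. Summing over level-$j_*$ cubes,
$$\mathrm E|\bar g_1|=\sum_{z}\sum_Q\Big|\int_Qgf_z\Big|\le C\sqrt{\theta_{j_*}}+C2^{-j_*(s\wedge1)} .$$
By (8), $\theta_{j_*}=\tilde O(n^{-1/4})$. ∎

### B.3 Decoupling the outcomes from the matching

Draw $\tilde X_i$ from the conditional law of $X_i$ given $(Q_i,Z_i)$, conditionally independently of everything else. Then $(\tilde X_i,Z_i)$ has the law of $(X_i,Z_i)$, and $|\tilde X_i-X_i|\le Cn^{-3/(2d)}$. Let $\tilde W_i$ be the weights computed from $(\tilde X_i,Z_i)_{i\le n}$ in the metric $|\cdot|_\Sigma$, and put $\tilde V_i=V_i-\bar g_i$.

Given $(\tilde X_i,Z_i)_{i\le n}$, the $\tilde V_i$ are independent and centered, with variances at least $1/\kappa$ and bounded fourth moments. Put $\rho=(n^{-1}\log^2n)^{1/d}$.

**Lemma 4.**

*(a) With probability tending to one, all matching distances are $O(\rho)$ and $\max_i(W_i+\tilde W_i)=\tilde O(1)$.*

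*(b) Let $A_i=\phi(X_i,Z_i)+\phi'(X_i,Z_i)\varepsilon_i$, where $\phi,\phi'$ are uniformly bounded nonrandom functions. Then $\sum_iW_iA_i=\mathrm E\sum_iW_i(\Sigma)A_i+\tilde O_P(\sqrt n)$.*

*(c) If $\mathrm E|\bar g_1|=O(n^{-c})$, then*
$$\Big|\sum_iD_i(W_iV_i-\tilde W_i\tilde V_i)\Big|\le nB_n+o_P(\sqrt n),\qquad\sum_i(W_i^2V_i^2-\tilde W_i^2\tilde V_i^2)=o_P(n).$$

*Proof. Locality.* Let $G$ be the event that every ball of radius $\rho$ centered in $\mathcal X$ contains at least two controls and at most $C\log^2n$ units. Chernoff bounds on a grid give $P(G^c)\le Cne^{-c\log^2n}$. This event depends only on the $(X_i,Z_i)$, and weights never exceed $n$. So $G^c$ contributes $o(1)$ to all moments below.

On $G$, every treated unit is matched within distance $C_1\rho$, measured in the original covariates. This holds for all $S\in\mathcal S$, for original or resampled covariates, and after deleting any one unit. Call $i$ and $j$ *neighbors* if $|X_i-X_j|\le2C_1\rho$. On $G$, each unit has $\tilde O(1)$ neighbors, all weights are $\tilde O(1)$, and deleting a unit changes only the weights of its neighbors. This proves (a).

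*Variances.* The Efron–Stein inequality [12] states that $\mathrm{Var}\,\Xi\le\sum_j\mathrm E(\Xi-\Xi^{(j)})^2$ whenever $\Xi^{(j)}$ does not depend on unit $j$. Suppose $\Xi$ is a sum over units such that, on $G$, deleting a unit changes only the terms of its neighbors. Suppose also that the $i$th term is at most $\zeta_i$ in absolute value before and after any one deletion. Then
$$\mathrm{Var}\,\Xi\le\tilde O(1)\sum_i\mathrm E\zeta_i^2+o(1).\tag{11}$$

*Near ties.* For $\nu\le1$, call unit $i$ *$(S,\nu)$-fragile* if it has two distinct other neighbors $j,l$ with
$$\big||X_j-X_i|_S-|X_j-X_l|_S\big|\le\nu\rho .$$
This confines $X_j$ to a ball of volume $C\rho^d$, and then $X_l$ to a shell of volume $C\nu\rho^d$. So it has probability $\tilde O(\nu)$. Put
$$\Gamma(S,\nu)=\sum_i(1+|\varepsilon_i|)\mathbf 1\{i\text{ is }(S,\nu)\text{-fragile}\}.$$
Its mean is $\tilde O(n\nu)$, and by (11) its variance is $\tilde O(n\nu)+o(1)$.

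A control can gain or lose a match only if two distances from a treated neighbor change order. Hence, on $G$,
$$\sup_{\|S'-S\|\le c\nu}\ \sum_i|W_i(S')-W_i(S)|(1+|\varepsilon_i|)\le\tilde O(1)\,\Gamma(S,\nu).\tag{12}$$
Let $\mathcal N=\{S:\|S-\Sigma\|\le n^{-1/2}\log n\}$, so that $P(\hat\Sigma\in\mathcal N)\to1$. Part (b) follows from (11) applied to $\sum_iW_i(\Sigma)A_i$, and from (12) with $S=\Sigma$ and $\nu=Cn^{-1/2}\log n$.

*Resampling.* Put $\nu_0=Cn^{-1/(2d)}\log n$. Resampling the covariates and replacing $S\in\mathcal N$ by $\Sigma$ changes each distance between neighbors by at most $\nu_0\rho/2$. On $G$, a control that is not $(\Sigma,\nu_0)$-fragile therefore has the same matches in both schemes. Since $\chi$ is Lipschitz, for all $i$ and all $S\in\mathcal N$,
$$|W_i(S)V_i-\tilde W_i\tilde V_i|\le\zeta_i:=\tilde O(1)(1+|\varepsilon_i|)\big(\rho+|\bar g_i|+\mathbf 1\{i\text{ is }(\Sigma,\nu_0)\text{-fragile}\}\big).$$
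The same bound holds after deleting any other unit. Under the hypothesis of (c), $\mathrm E\zeta_i^2=O(n^{-c})$. The second claim of (c) follows, because on $G\cap\{\hat\Sigma\in\mathcal N\}$ the sum in question is at most $\tilde O(1)\sum_i\zeta_i(1+|\varepsilon_i|)$ in absolute value.

For the first claim, let $\Xi(S)=\sum_iD_i\{W_i(S)V_i-\tilde W_i\tilde V_i\}$. For fixed $S\in\mathcal N$, (11) gives $\mathrm{Var}\,\Xi(S)=O(n^{1-c})$. The resampled sum has mean zero, so Lemma 1 gives
$$|\mathrm E\,\Xi(S)|=n\Big|\int h_Sgf_0\Big|+o(1)\le nB_n+o(1).$$
Let $\nu_1=n^{-1/2-c'}$, and take a $c\nu_1$-net of $\mathcal N$ with $\tilde O(n^{c'd^2})$ points. If $c'>0$ is small enough, Chebyshev's inequality and a union bound apply over this net. They show that, with probability tending to one, both $\Xi(S)$ and $\Gamma(S,\nu_1)$ are within $n^{1/2-c'}$ of their means at every net point. By (12), $\Xi(\hat\Sigma)$ is then within $\tilde O(n^{1/2-c'})$ of its value at the nearest net point. ∎

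### B.4 Asymptotics of the $t$-statistic

**Lemma 5.**

*(a) We have $\hat\tau=\sum_i\ell_iY_i$ and $\hat\sigma^2=\sum_i\ell_i^2\hat\varepsilon_i^2$, where $\hat\varepsilon_i$ are the fitted residuals. The $\ell_i$ depend only on covariates and treatments, and $\sum_i\ell_iZ_i=1$. With probability tending to one, $|\ell_i|\le CW_i/n$ for all $i$.*

*(b) If $\mathrm E|\bar g_1|=O(n^{-c})$, then $\sqrt n\hat\sigma$ and its reciprocal are $O_P(1)$, and*
$$\hat\tau-\tau=\hat\sigma T_n+O_P\big(B_n+M_nn^{-(s\wedge2)/d}\big),\qquad T_n\rightsquigarrow N(0,1).$$

*(c) If $g=0$, then $\limsup_nP(n\hat\sigma^2>t)\le C_*/t$, where $C_*$ depends only on $d$ and $\kappa$.*

*Proof.* (a) Both groups have total weight $N=n\{\int f_\chi+o_P(1)\}$. Let $\bar X_z$ and $\bar V_z$ be the weighted group means, and put
$$H=\frac1N\sum_iW_i(X_i-\bar X_{Z_i})(X_i-\bar X_{Z_i})^\top .$$
The treated part of $H$ is within $o_P(1)$ of the covariance matrix of the density $f_\chi/\int f_\chi$. That density is bounded by $\kappa^2$, so $H\succeq cI$ with probability tending to one. Weighted least squares gives the stated formulas with
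$$\ell_i=\frac{W_i}N\big\{D_i-(\bar X_1-\bar X_0)^\top H^{-1}(X_i-\bar X_{Z_i})\big\}=\frac{W_i}N\{D_i+O_P(\rho)\}.\tag{13}$$
The last step holds uniformly in $i$, by Lemma 4(a).

(b) Let $\hat\xi$ be the coefficient of $X$ in the weighted regression of $V$ on $(1,Z,X)$. Then
$$\hat\tau-\tau=\frac1N\sum_iD_iW_iV_i-\hat\xi^\top(\bar X_1-\bar X_0),\qquad\hat\varepsilon_i=V_i-\bar V_{Z_i}-\hat\xi^\top(X_i-\bar X_{Z_i}).$$
Approximating $h$ by a constant on each level-$j_*$ cube shows that $M_n\le\mathrm E|\bar g_1|+O(n^{-c})=O(n^{-c})$.

The functions $(1,x)w$ and $(1,x)(w-h_\Sigma)$ have bounded $s$-norm. Applying Lemmas 1 and 4(b) to the sums $\sum_{Z_i=z}W_i(1,X_i)V_i$ and $\sum_iD_iW_iX_i$ gives
$$|\bar V_0|+|\bar V_1|+|\hat\xi|=O_P(M_n)+\tilde O_P(n^{-1/2}),$$
$$|\bar X_1-\bar X_0|=O_P(n^{-(s\wedge2)/d})+\tilde O_P(n^{-1/2}).$$
We also have $|\bar X_1-\bar X_0|=O_P(\rho)$. Use this bound against the $\tilde O_P(n^{-1/2})$ part of $\hat\xi$, and the displayed bound against the $O_P(M_n)$ part. With Lemma 4(c), we get
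$$\hat\tau-\tau=\frac1N\sum_iD_i\tilde W_i\tilde V_i+O_P\big(B_n+M_nn^{-(s\wedge2)/d}\big)+o_P(n^{-1/2}).\tag{14}$$
Moreover, $\max_i|\hat\varepsilon_i-V_i|=O_P(n^{-c})$. By (13) and Lemma 4(a,c),
$$N^2\hat\sigma^2=\sum_i\tilde W_i^2\tilde V_i^2+o_P(n).$$

Condition on $(\tilde X_i,Z_i)_{i\le n}$, and let $\varsigma_n^2=\sum_i\tilde W_i^2\mathrm{Var}(\tilde V_i\mid\tilde X_i,Z_i)$. With probability tending to one, $\max_i\tilde W_i=\tilde O(1)$, and the treated units alone give $\varsigma_n^2\ge cn$. Lyapunov's theorem and Chebyshev's inequality yield
$$\varsigma_n^{-1}\sum_iD_i\tilde W_i\tilde V_i\rightsquigarrow N(0,1),\qquad N\hat\sigma/\varsigma_n\to1\text{ in probability}.\tag{15}$$

It remains to bound $\varsigma_n$ from above. If treated units at displacements $v$ and $v'$ share a control, then a region of $f_0$-mass at least $c\max(|v|,|v'|)^d$ contains no other control. Therefore
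$$\mathrm E\tilde W_1^2\le1+\kappa n\int e^{-cn|v|^d}dv+\kappa^2n^2\iint e^{-cn\max(|v|,|v'|)^d}dv\,dv'\le C(d,\kappa),\tag{16}$$
where $c$ depends only on $d$ and $\kappa$. Hence $\varsigma_n^2=O_P(n)$, and (14) and (15) prove (b).

(c) If $g=0$, then $\varsigma_n^2\le\sqrt\kappa\sum_i\tilde W_i^2$. Also $N/n\ge1/(2\kappa)$ with probability tending to one. The claim follows from (15), (16) and Markov's inequality. ∎
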